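\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Memory capacity: a short proof]
{Memory capacity of threshold and ReLU networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vershynin proved that a layered network with threshold or ReLU activations can
memorize any binary labeling of $K$ separated unit vectors if it has
$CK\log^5 K$ deep connections and no exponentially narrow layer.
We give a short, self-contained proof.
Random hyperplanes give the data points distinct binary names, and a classical
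telescoping sum lets each pair of adjacent layers store a table of names.
No Gaussian tail estimates or concentration inequalities are needed.
The same argument removes the factor $\log^5 K$, allows much smaller separation,
and already works with two hidden layers.
\end{abstract}

\maketitle

\section{Introduction}

Why should a neural network be able to remember about one data point per
connection? For threshold networks this is far from obvious, since each neuron
passes on only one bit. The answer given in this paper is that a connection can
store the name of a data point as its weight, and that a few neurons suffice to
look the name up.

\subsection{Neural architectures}

We consider fully connected feedforward networks with layers of sizes
$n_1,\ldots,n_L$. Layer $1$ holds the coordinates of the input $x \in \R^{n_1}$.
A neuron in any later layer evaluates an affine function of the outputs of the
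preceding layer and applies its activation, which is either the {\em threshold}
or the {\em ReLU}:
$$
\phi(s) = \one_{\{s>0\}}
\quad \text{or} \quad
\phi(s) = s_+ = \max(s,0).
$$
The activations are prescribed in advance and may be mixed in any way.
We are free to choose the affine functions, that is, the weights and biases.
The maps $\R^{n_1} \to \R^{n_L}$ obtained in this way form the class
$\FF(n_1,\ldots,n_L)$. Appending one output neuron with threshold activation
gives the class $\FF(n_1,\ldots,n_L,1)$ of functions $\R^{n_1} \to \{0,1\}$.
Throughout, logarithms are natural and
$$
n_0 := \min(n_2,\ldots,n_L), \qquad
n_\infty := \max(n_2,\ldots,n_L), \qquad
W := n_3n_4 + \cdots + n_{L-1}n_L.
$$

\subsection{Memory capacity}

The network {\em memorizes} the points $x_1,\ldots,x_K \in \R^{n_1}$ with labels
$y_1,\ldots,y_K \in \{0,1\}$ if some $F \in \FF(n_1,\ldots,n_L,1)$ satisfies
$F(x_k)=y_k$ for every $k$. The capacity problem asks how large $K$ can be if
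this is to hold for all labelings. Some assumption on the points is needed,
because a layer of threshold neurons can merge nearby points irreversibly.
We call the points {\em $\delta$-separated} if $\|x_i-x_j\|_2 \ge \delta$
whenever $i \ne j$.

\subsection{The history of the problem}

In 1988, Baum \cite{Baum} treated threshold networks with one hidden layer and
asked whether more layers could bring the number of hidden neurons down to
$O(\sqrt{K})$. Bounds of this order were found by Huang \cite{Huang} for sigmoid
activations and by Yun, Sra and Jadbabaie \cite{YSJ} for ReLU.

For threshold activations and separated data, Vershynin \cite{V} answered the
question up to logarithmic factors. His proof uses two sparse random layers to
make the data nearly orthogonal, and then fits the labels with randomly signed
sums. It rests on two Gaussian correlation estimates, asymptotics of the Mills
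ratio, a truncation argument, and the inequalities of Bernstein and Hoeffding.

Rajput, Sreenivasan, Papailiopoulos and Karbasi \cite{RSPK} then showed that
$O((\delta^{-1}+\sqrt{K})\log^2 K)$ threshold neurons can memorize
$\delta$-separated data. They encode the points by random hyperplanes, compress
the codes with a subnetwork computing parities, group the results by prefixes,
and lift them to vectors that are linearly independent across groups.
Their architecture is designed for the purpose and its depth grows with $K$ and
$1/\delta$, whereas in \cite{V} the depth and all widths are prescribed.
Bounds that adapt to the geometry of the data appear in \cite{DFG};
see \cite{DFGe} for a recent account of the literature.

\subsection{Main result}

Our goal is a simple proof of the following theorem.

\begin{theorem}[Vershynin {\cite[Theorem~1.1]{V}}] \label{thm: main}
  There are absolute constants $C,c>0$ with the following property.
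  Let $x_1,\ldots,x_K \in \R^{n_1}$ be unit vectors such that
  $$
  \|x_i-x_j\|_2 \ge C \sqrt{\frac{\log\log n_\infty}{\log n_0}}
  \quad \text{for } i \ne j.
  $$
  Suppose that $K \le \exp(cn_0^{1/5})$, $n_\infty \le \exp(cn_0^{1/5})$ and
  \begin{equation} \label{eq: W}
  W \ge CK\log^5 K.
  \end{equation}
  Then the network memorizes these points with any labels
  $y_1,\ldots,y_K \in \{0,1\}$.
\end{theorem}

The argument gives a stronger statement with no extra effort.

\begin{theorem}[Linear capacity] \label{thm: linear}
  Let $L \ge 3$, $K \ge 2$ and $\delta>0$. Let $x_1,\ldots,x_K \in \R^{n_1}$ be
  $\delta$-separated unit vectors with labels in $\{0,1\}$, and let no more than
  $K_1$ labels be $1$. If
  \begin{equation} \label{eq: linear}
  n_0 \ge \frac{100 \log K}{\delta}
  \qquad \text{and} \qquad
  n_2n_3 + \cdots + n_{L-1}n_L \ge 100 K_1,
  \end{equation}
  then the network memorizes the data.
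\end{theorem}

For example, if $\delta \ge 10 \log K/\sqrt{K}$, then two hidden layers of width
$\lceil 10\sqrt{K} \rceil$ suffice. This is the order Baum asked for, with no
logarithmic loss. Note also that \eqref{eq: linear} counts the connections
$n_2n_3$, a possibility left open in \cite[Section~2.5]{V}.

\section{The method}

The whole idea can be seen in a threshold network with two hidden layers.
Let $S$ be the set of data points labeled $1$, and suppose that $|S| = dr$.

\subsection{Encoding}

About $\delta^{-1}\log K$ random hyperplanes separate every pair of data points.
Spend one neuron of the first hidden layer on each hyperplane, and read the
outputs as the binary digits of a number $t(x)$, the {\em name} of $x$.
Different data points have different names. Since $t$ is a linear combination of
outputs, every neuron of the next layer has access to it.

\subsection{Lookup}

With $d-1$ more neurons in the first hidden layer, cut the space into $d$
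parallel slabs, each holding $r$ points of $S$. Let $s_j(x)$ be the name of the
$j$-th point of $S$ in the slab that contains $x$. This function is constant on
each slab, so it is an affine function of the outputs of those $d-1$ neurons.
For a data point $x$,
$$
x \in S \quad \Longleftrightarrow \quad
t(x) = s_j(x) \text{ for some } j \in \{1,\ldots,r\}.
$$
Two neurons of the second hidden layer test each equality. Thus, apart from the
encoding, fewer than $d+2r$ neurons recognize $dr$ points.

\subsection{Deeper networks}

The digits of the name can be copied from layer to layer. Each pair of adjacent
hidden layers can therefore recognize its own share of $S$, while one more bit
records whether the input has been recognized so far. ReLU activations need no
separate analysis, because on a finite set a threshold is a difference of two
ReLUs.

\subsection{Where do the ideas come from?}

The ingredients are known. The encoding is the first step of \cite{RSPK}, and it
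uses the separation probability familiar from \cite{GW}. The lookup is the
telescoping technique of Minnick \cite{Minnick}, in the form used by Siu,
Roychowdhury and Kailath \cite{SRK} for symmetric Boolean functions. The closest
precedent for our Lemma~\ref{lem: lookup} is due to Melkman, Guo, Ching, Liu and
Akutsu \cite[Theorem~12]{MGCLA}, who use this technique to encode $K$ binary
vectors by $2\lceil\sqrt{K}\rceil$ bits. Grouping the data along a generic
direction is also used in \cite{Huang,YSJ}. Sharing the work among layers is the
stacking of \cite{BV,V}. Copying bits and replacing a threshold by two ReLUs are
standard devices; see, e.g., \cite{KCLS}.

Our contribution is to observe that encoding and telescoping alone prove
Theorem~\ref{thm: main}, so that neither the orthogonalization of \cite{V} nor
the compression and lifting of \cite{RSPK} is needed. We also let the slabs and
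the names come from different functions. Both can then be computed in the first
hidden layer, which is why $n_2n_3$ can be counted.

\subsection{The size of the weights}

A stored name has order $\delta^{-1}\log K$ binary digits, and it is compared
exactly. Theorem~\ref{thm: main} puts no restriction on the weights, so this is
harmless here. We do not, however, recover the additional guarantee of
\cite{RSPK} that all weights after the first hidden layer are small integers.

\subsection{The rest of the paper}

Sections~\ref{s: gates}--\ref{s: lookup} contain one lemma each, and
Section~\ref{s: assembly} combines them to prove both theorems.
Appendix~\ref{s: vector}, which these proofs do not use, recovers the
vector-valued version of Theorem~\ref{thm: main} given in \cite[Theorem~7.2]{V}.

\section{Gates} \label{s: gates}

From now on we view the output of every neuron as a function on the finite set
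$X := \{x_1,\ldots,x_K\}$. We build the network by putting neurons to use a few
at a time. The weights of a neuron are set once, and it gives weight zero to all
neurons that are unused at that moment. Neurons that are never used get zero
weights and bias.

Let $V_1$ be the space of affine functions restricted to $X$. For $\ell \ge 2$,
let $V_\ell$ be the linear span of the constant $1$ and the outputs of the
neurons used so far in layer $\ell$. These spaces only grow as the construction
proceeds. An unused neuron of layer $\ell$ with activation $\phi$ can be made to
output $\phi(f)$ for any $f \in V_{\ell-1}$.

\begin{lemma}[Gates] \label{lem: gate}
  If $f \in V_{\ell-1}$, then any two unused neurons of layer $\ell$ suffice to
  put $\one_{\{f>0\}}$ into $V_\ell$.
\end{lemma}

\begin{proof}
This is clear if either neuron has the threshold activation. Otherwise, rescale
$f$ so that its finitely many positive values are at least $1$. Then
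$\one_{\{f>0\}} = f_+ - (f-1)_+$.
\end{proof}

We call such a pair of neurons a {\em gate}. If $f \in V_{\ell-1}$ takes values
in $\{0,1\}$, then $f = \one_{\{f>0\}}$, so one gate {\em copies} $f$ into
$V_\ell$.

\section{Encoding} \label{s: encoding}

\begin{lemma}[Encoding] \label{lem: encoding}
  Let $X$ be a $\delta$-separated set of $K \ge 2$ unit vectors in $\R^{n_1}$,
  and let $m \ge 2\pi\delta^{-1}\log K$ be an integer. Then there are
  $g_1,\ldots,g_m \in \R^{n_1}$ such that the function
  $$
  t := \sum_{i=1}^m 2^{-i} u_i,
  \quad \text{where} \quad
  u_i(x) := \one_{\{\ip{g_i}{x}>0\}},
  $$
  is injective on $X$.
\end{lemma}

\begin{proof}
Choose the $g_i$ independently and uniformly from the unit sphere. Distinct
points $x,x' \in X$ make an angle $\theta \ge \|x-x'\|_2 \ge \delta$, and
$u_i(x) \ne u_i(x')$ with probability $\theta/\pi$. Indeed, this is clear if
$x'=-x$. Otherwise the projection of $g_i$ onto the plane spanned by $x,x'$ has
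uniform direction, and the separating directions form two arcs of length
$\theta$.

The equality $t(x)=t(x')$ requires all $m$ bits to agree. Hence $t$ fails to be
injective with probability at most
$\binom{K}{2}(1-\delta/\pi)^m < K^2 e^{-m\delta/\pi} \le 1$.
\end{proof}

\section{Lookup} \label{s: lookup}

\begin{lemma}[Lookup] \label{lem: lookup}
  Let $2 \le \ell \le L-1$, and suppose that there are injective functions
  $h \in V_{\ell-1}$ and $t \in V_\ell$. Let $S \subset X$ have at most $dr$
  points, where $d$ and $r$ are positive integers. Then $d-1$ gates in layer
  $\ell$ and $2r$ gates in layer $\ell+1$ suffice to put $\one_S$ into
  $V_{\ell+1}$.
\end{lemma}

\begin{proof}
{\em Step 1. Cutting into blocks.}
Since $h$ is injective, we can choose levels
$-\infty = \tau_0 < \tau_1 < \cdots < \tau_d = \infty$ so that each of the
(possibly empty) blocks
$$
B_a := \{x \in X :\ \tau_{a-1} < h(x) \le \tau_a\}, \quad a=1,\ldots,d,
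$$
contains at most $r$ points of $S$. Use $d-1$ gates to put
$\one_{\{h>\tau_a\}}$ into $V_\ell$ for $0<a<d$. Then
$\one_{B_a} = \one_{\{h>\tau_{a-1}\}} - \one_{\{h>\tau_a\}}$ lies in $V_\ell$ for
every $a$, and so does every function that is constant on each block.

\medskip
\noindent{\em Step 2. Comparing names.}
Number the points of $S$ within each block. For $j=1,\ldots,r$, set
$s_j(x) := t(p)$, where $p$ is the $j$-th point of $S$ in the block of $x$.
If there is no such point, set $s_j(x) := 1+\max_X t$. By Step~1,
$s_j \in V_\ell$. Since $t$ is injective, $t(x)=s_j(x)$ holds exactly when $x$
is itself the $j$-th point of $S$ in its block. Therefore
$$
\one_S = \sum_{j=1}^r \one_{\{t=s_j\}}
= \sum_{j=1}^r \big( 1 - \one_{\{t-s_j>0\}} - \one_{\{s_j-t>0\}} \big).
$$
As $t-s_j \in V_\ell$, the right side is put into $V_{\ell+1}$ by $2r$ gates.
\end{proof}

\section{Assembly} \label{s: assembly}

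\begin{proof}[Proof of Theorem~\ref{thm: linear}]
{\em Step 1. Sharing out the data.}
Set $m := \lfloor n_0/8 \rfloor$ and $d_\ell := \lfloor n_\ell/8 \rfloor$.
Since $\delta \le 2$ and $K \ge 2$, assumption \eqref{eq: linear} gives
$n_0 \ge 35$. For integers $n \ge 35$ we have
$\lfloor n/8 \rfloor \ge (n-7)/8 \ge n/10$, so
$$
m \ge 10\,\delta^{-1}\log K
\quad \text{and} \quad
d_2d_3 + \cdots + d_{L-1}d_L \ge K_1.
$$
Split the set $S$ of points labeled $1$ into disjoint sets
$S_2,\ldots,S_{L-1}$ with $|S_\ell| \le d_\ell d_{\ell+1}$.

\medskip
\noindent{\em Step 2. Building the network.}
Use $m$ gates to put the bits $u_1,\ldots,u_m$ of Lemma~\ref{lem: encoding} into
$V_2$, and copy them into $V_3,\ldots,V_L$. All these spaces now contain the
injective function $t$. The space $V_1$ contains an injective function too,
namely $\ip{w}{\cdot}$ for any $w$ that is not orthogonal to any of the vectors
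$x_i-x_j$, $i \ne j$.

For each $\ell=2,\ldots,L-1$, apply Lemma~\ref{lem: lookup} with $d=d_\ell$ and
$r=d_{\ell+1}$ to put $\one_{S_\ell}$ into $V_{\ell+1}$. Then, for
$\ell=3,\ldots,L-1$ in turn, copy the $\{0,1\}$-valued running sum
$\one_{S_2}+\cdots+\one_{S_{\ell-1}}$ from $V_\ell$ into $V_{\ell+1}$, so that
$V_{\ell+1}$ contains $\one_{S_2}+\cdots+\one_{S_\ell}$. At the end
$\one_S \in V_L$, and the output neuron can compute $\phi(\one_S) = \one_S$.

\medskip
\noindent{\em Step 3. Counting.}
In layer $\ell$ we used $m$ gates for the bits, at most $d_\ell-1$ for
$S_\ell$, at most $2d_\ell$ for $S_{\ell-1}$, and at most one for the running
sum. This makes at most $m+3d_\ell \le 4d_\ell$ gates, hence at most
$8d_\ell \le n_\ell$ neurons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
Take $C=1000$ and $c=1/3$. If $K=1$, a constant function will do, so let
$K \ge 2$. Then $n_0 \ge (3\log K)^5 > 32$, and so $\log\log n_\infty > 1$.
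Thus the points are $\delta$-separated for
\begin{equation} \label{eq: delta}
\delta := \frac{1000}{\sqrt{\log n_0}},
\qquad \text{and} \qquad
\frac{100\log K}{\delta} \le n_0^{1/5}\sqrt{\log n_0} \le n_0.
\end{equation}
Moreover, $W \ge 1000(\log 2)^5 K \ge 100K$; in particular $L \ge 4$.
Theorem~\ref{thm: linear} applies with $K_1=K$.
\end{proof}

\appendix
\section{Networks without an output node} \label{s: vector}

In \cite{V}, Theorem~\ref{thm: main} is derived from a version in which the
whole of layer $L$ must be silent on the points labeled $0$. Our comparison
gates do not have this property, but a small change in the lookup provides it.

\begin{theorem}[Vershynin {\cite[Theorem~7.2]{V}}] \label{thm: vector}
  In the setting of Theorem~\ref{thm: main}, let no more than $K_1$ labels be
  $1$, and replace \eqref{eq: W} by $W \ge CK_1\log^5 K$. Then there is
  $F \in \FF(n_1,\ldots,n_L)$ such that $F(x_k)=0$ exactly when $y_k=0$.
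\end{theorem}

We compare names by their Hamming distance, which is never negative and can
therefore be tested by one neuron. For this we keep a separate copy of the bits
for each block, as in Step~3 of the construction in \cite{RSPK}.

\begin{lemma}[One-sided lookup] \label{lem: one-sided}
  Let $3 \le \ell \le L-1$, and suppose that the bits $u_1,\ldots,u_m$ of
  Lemma~\ref{lem: encoding} lie in both $V_{\ell-1}$ and $V_\ell$. Let
  $S \subset X$ have at most $dr$ points, where $d$ and $r$ are positive
  integers. With $(m+1)(d-1)$ gates in layer $\ell$, we can make the outputs of
  $r$ neurons of layer $\ell+1$ add up to $\one_S$.
\end{lemma}

\begin{proof}
Form the blocks $B_a$ as in Lemma~\ref{lem: lookup}, with $h=t$. Since
$0 \le t < 1$, we may take $\tau_1 \ge 0$. Writing $u_0 := 1$, we then have
$$
u_i \one_{\{t>\tau_a\}} = \one_{\{t+u_i-1>\tau_a\}},
\qquad 0 \le i \le m, \quad 0<a<d.
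$$
Use one gate for each of these functions. Taking differences shows that
$V_\ell$ contains every $u_i\one_{B_a}$, hence every function that is affine in
the bits on each block. For $j=1,\ldots,r$, one such function is
$$
f_j(x) := \sum_{i=1}^m |u_i(x)-u_i(p)|,
$$
where $p$ is the $j$-th point of $S$ in the block of $x$, and $f_j(x):=1$ if
there is no such point. Indeed, on a fixed block each summand is $u_i$ or
$1-u_i$. The values of $f_j$ are nonnegative integers, so
$\phi(1-f_j) = \one_{\{f_j=0\}}$ for either activation. Since $f_j(x)=0$ exactly
when $x=p$, these $r$ outputs add up to $\one_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: vector}]
{\em Step 1. Sharing out the data.}
Keep $C=1000$ and $c=1/3$, and let $S$ be the set of points labeled $1$. Constant
labelings are trivial, so we may assume that $K \ge 2$ and $K_1=|S| \ge 1$. Then
$L \ge 4$, and the points are $\delta$-separated with \eqref{eq: delta} holding
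as before. Set $m := \lceil 2\pi\delta^{-1}\log K \rceil$ and $q := m+1$. From
$\delta \le 2$ we get $\delta^{-1}\log K > 1/3$, so
$q \le 13\,\delta^{-1}\log K$. By \eqref{eq: delta},
$$
4q \le n_0
\qquad \text{and} \qquad
32q \le \log K \cdot \sqrt{\log n_0}.
$$
If $n_0 \le K$, it follows that $32qK_1 \le K_1\log^{3/2}K \le W$. If $n_0>K$,
it follows that $32qK_1 \le n_0\log^{3/2}n_0 \le n_0^2 \le W$. In both cases the
integers
$$
d_\ell := \Big\lfloor \frac{n_\ell}{4q} \Big\rfloor \ge \frac{n_\ell}{8q},
\qquad
r_\ell := \Big\lfloor \frac{n_\ell}{2} \Big\rfloor \ge \frac{n_\ell}{4}
$$
satisfy $\sum_{\ell=3}^{L-1} d_\ell r_{\ell+1} \ge W/(32q) \ge K_1$. Split $S$
into disjoint sets $S_3,\ldots,S_{L-1}$ with $|S_\ell| \le d_\ell r_{\ell+1}$.

\medskip
\noindent{\em Step 2. Building the network.}
Put the bits into $V_2,\ldots,V_{L-1}$, and apply Lemma~\ref{lem: one-sided} to
each $S_\ell$ with $d=d_\ell$ and $r=r_{\ell+1}$. Copy the running sum as before,
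stopping when $f := \one_{S \setminus S_{L-1}}$ lies in $V_{L-1}$. Each layer
$\ell=2,\ldots,L-1$ uses at most $m+q(d_\ell-1)+1 = qd_\ell$ gates and $r_\ell$
single neurons, so at most $2qd_\ell+r_\ell \le n_\ell$ neurons in all.

Layer $L$ contains $r_L<n_L$ neurons whose outputs add up to $\one_{S_{L-1}}$.
Let one more neuron output $\phi(f)=f$; the unused ones output zero. The outputs
of layer $L$ are nonnegative and add up to $\one_S$, so they all vanish exactly
on the points labeled $0$.
\end{proof}

\end{document}
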